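# Near-Optimal Pass@$k$ Thought Pruning: From $1-1/e$ to the Optimal Ratio $1-\Theta(1/k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time pruning chooses $k$ of $N$ partial reasoning rollouts to finish, so that at least one is likely to end in a correct answer. Salmani, Javanmard, Gupta and Razaviyayn model the outcomes with latent Gaussian scores, derive a closed-form surrogate of pass@$k$, and prove that greedy selection attains a $1-1/e$ fraction of its maximum. In this paper, we show that $O(k\log k)$ exchange steps, each as cheap as a greedy step, raise this guarantee to $e^{-1.3/k}$. The bound holds in every dimension and assumes nothing about the qualities or the representations. Its order is optimal, since the ratio $1-a/k$ is NP-hard for some constant $a>0$. We also determine the best rate for the exact pass@$k$ of the model. With representations of norm at most $\rho$, exchanges lose only an $O(k^{-1/(1+2\rho^2)})$ fraction of the optimum, and any larger exponent is NP-hard to achieve.

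## 1 Introduction

Sampling many solutions makes a reasoning model more likely to find a correct one, but finishing all of them is expensive. Pruning methods therefore inspect a prefix of each rollout and continue only $k$ of them. Similar prefixes tend to share their mistakes, so the value of a rollout depends on which others are kept.

Salmani et al. [1] turn this into a subset selection problem under a latent Gaussian model. Their selection guarantee [1, Theorem 2] says that a second-order surrogate of pass@$k$ is monotone and submodular, so that greedy selection attains $1-1/e$ of its optimum. They also show that exact optimization is NP-hard.

These results leave open how much of the remaining $1/e$ can be recovered. Submodularity cannot settle the question, because $1-1/e$ is already optimal for coverage functions [3]. Moreover, the guarantee concerns the surrogate, whose maximizer can be arbitrarily poor for the exact pass probability (Appendix A.2).

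We answer the question by following greedy selection with *exchange steps*, each of which drops one kept rollout and refills its slot greedily. The analysis uses the Gaussian structure through a determinant inequality, which shows that a set far from optimal always admits a good exchange.

**Contributions.** First, we improve the surrogate guarantee from $1-1/e$ to $e^{-1.3/k}$, at a logarithmic factor in running time. This yields a polynomial-time approximation scheme. Second, we show that both the loss $O(1/k)$ and the exponent $O(1/\varepsilon)$ of the scheme are optimal up to constants, under standard complexity assumptions. Third, we prove upper and lower bounds with matching exponents for the exact pass probability.

## 2 Problem Formulation and Related Work

**Setup.** We use the model of [1]. Rollout $i\in[N]$ has a quality $q_i\in\mathbb R$ and a representation $h_i\in\mathbb R^d$. It is correct when
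$$Z_i=q_i+h_i^\top f+m_i\ge0,$$
where $f\sim\mathcal N(0,I_d)$ and $m\sim\mathcal N(0,I_N)$ are independent. With $\phi$ and $\Phi$ the standard normal density and distribution function, put
$$c(q)=-\log\Phi(-q),\qquad \lambda(q)=c'(q)=\frac{\phi(q)}{\Phi(-q)},\qquad \kappa(q)=c''(q)=\lambda(q)(\lambda(q)-q).$$
We write $c_i,\lambda_i,\kappa_i$ for the values at $q_i$. Two scalar facts are proved in [1, Lemma 1 and the proof of Lemma 2]:
$$0<\kappa(q)<1,\qquad \lambda(q)^2/\kappa(q)<2c(q).\tag{1}$$

**Objective.** Define the exact potential of rollout $i$ and its second-order expansion,
$$W_i(f)=c(q_i+h_i^\top f),\qquad \widetilde W_i(f)=c_i+\lambda_ih_i^\top f+\tfrac12\kappa_i(h_i^\top f)^2 .$$
Both are positive, the second by (1). For $S\subseteq[N]$, let
$$L(S)=\mathbb E\exp\Big(-\sum_{i\in S}W_i\Big),\qquad P(S)=1-L(S),\qquad F(S)=-\log L(S).$$
Then $P(S)$ is the pass@$k$ of $S$. Using $\widetilde W_i$ in place of $W_i$ defines the surrogates $\widetilde L,\widetilde P,\widetilde F$. With $\Sigma_S=\sum_{i\in S}\kappa_ih_ih_i^\top$ and $b_S=\sum_{i\in S}\lambda_ih_i$, a Gaussian integral gives [1, Corollary 1]
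$$\widetilde F(S)=\sum_{i\in S}c_i+\tfrac12\log\det(I+\Sigma_S)-\tfrac12b_S^\top(I+\Sigma_S)^{-1}b_S.\tag{2}$$

A star, as in $\widetilde P^*$, denotes the maximum over sets of size $k$. All these objectives are monotone, so nothing is gained by allowing smaller sets. We write $S-i+j$ for $(S\setminus\{i\})\cup\{j\}$. Running times count real arithmetic operations, including evaluations of $\Phi$, $\Phi^{-1}$ and elementary functions, and draws of uniform random numbers. The hardness results use rational inputs.

**Related work.** Greedy selection attains $1-(1-1/k)^k$ for any normalized monotone submodular function [2]. This has been applied to the probability of at least one success in Bayesian optimization [4] and portfolio selection [5]. Approximation schemes are known for the related problem of maximizing the expected maximum of *independent* variables [6, 7].

Our method comes from experimental design, where exchanges go back to Fedorov [8]. Madan et al. [9] and Lau and Zhou [10] show that exchanges approximate $\det(\sum_{i\in S}v_iv_i^\top)^{1/d}$ within $1-O(d/k)$. For the regularized log-determinant, Li et al. [11] prove additive gaps that depend on the largest norm or grow like $k\log k$. The idea of combining an exchange inequality with a first-order bound on the optimum is taken from these papers. Their results do not cover (2), whose last term is not a log-determinant, and here $d$ may be much larger than $k$. To our knowledge, no guarantee beyond the greedy one was known for $\widetilde P$.

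## 3 Method

We first attach a weight to each rollout (Section 3.1). We then use the weights to choose exchanges (Section 3.2) and show that the resulting guarantee has the best possible order (Section 3.3).

### 3.1 Conditioning on failure

Let $\nu_S$ be the probability measure with density $\exp(-\sum_{i\in S}W_i)/L(S)$ relative to $\mathcal N(0,I_d)$. It is the law of $f$ given that all of $S$ fails. For every $j\in[N]$, define the weight
$$w_j(S)=\mathbb E_{\nu_S}W_j.$$
Define $\widetilde\nu_S$ and $\widetilde w_j(S)$ in the same way from the surrogate potentials. The measure $\widetilde\nu_S$ is Gaussian, so the surrogate weights have a closed form (Appendix A.1).

**Lemma 1 (First-order bound).** *For all $S,S'\subseteq[N]$,*
$$F(S')-F(S)\le\sum_{j\in S'\setminus S}w_j(S)-\sum_{i\in S\setminus S'}w_i(S),\qquad\text{and}\qquad\sum_{i\in S}w_i(S)\le F(S).$$
*The same holds for $\widetilde F$ and $\widetilde w$.*

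The proof is in Appendix B.1. A suboptimal set thus misses a rollout of large weight, and it always contains one of weight at most $F(S)/k$.

### 3.2 Subset selection

An **exchange step** acts on a set $S$ of size $k$ as follows.

1. Remove a rollout $i\in S$ with the smallest $\widetilde w_i(S)$.
2. Add a rollout $j\notin S-i$ with the largest $\widetilde F(S-i+j)$. The choice $j=i$ is allowed.

The next inequality bounds the gain of such a step in terms of the two weights alone.

**Lemma 2 (Exchange inequality).** *Let $\nu$ be a nondegenerate Gaussian measure on $\mathbb R^d$. Let $U,V$ be nonnegative polynomials of degree at most two, with $\mathbb E_\nu U<1/2$. Then*
$$\mathbb E_\nu\,e^{U-V}\le\big[(1-2\,\mathbb E_\nu U)(1+2\,\mathbb E_\nu V)\big]^{-1/2}.$$

The proof is in Appendix B.1. For squares of linear forms under a centered Gaussian, this follows from Fedorov's determinant update. The extension to all nonnegative quadratics is what handles the last term of (2).

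**Theorem 1 (Exchange guarantee).** *For arbitrary $q_i$ and $h_i$, let $S_T$ be the result of $T$ exchange steps from any set of size $k$. No step decreases $\widetilde P$, and*
$$\widetilde F(S_T)\ge\Big(1-(1-1/k)^T\Big)\frac{\widetilde F^*}{1+2\widetilde F^*/k}.\tag{3}$$
*For $T=\lceil k\log(250k)\rceil$, this gives*
$$\boxed{\ \widetilde P(S_T)\ \ge\ e^{-1.3/k}\,\widetilde P^*\ }$$
*in total time $O\big(k\log(2k)\,(Nd+d^2)\big)$.*

The proof is in Appendix B.2. Starting from the greedy set also preserves the bound $1-(1-1/k)^k$. The combined ratio exceeds $0.70$ for every $k$ and tends to one. The table rounds down.

| $k$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
| Guarantee of [1] | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| Greedy followed by exchanges | 0.750 | 0.722 | 0.850 | 0.921 | 0.960 |

Using Theorem 1 when $k\ge1.3/\varepsilon$, and enumerating all size-$k$ sets otherwise, gives the following.

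**Corollary 1 (Approximation scheme).** *For every $\varepsilon\in(0,1)$, a set of size $k$ with $\widetilde P(S)\ge(1-\varepsilon)\widetilde P^*$ can be found deterministically in time $N^{1.3/\varepsilon}\,\mathrm{poly}(N,d)$.*

### 3.3 Optimality of the guarantee

The Gap Exponential Time Hypothesis (Gap-ETH) [12, 13] asserts the following for some $\gamma,\beta_0>0$. No algorithm with running time $O(2^{\beta_0m})$ distinguishes satisfiable 3CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma m$ clauses.

**Theorem 2 (Hardness of approximate selection).** *The following hold even when all $q_i$ are equal and all $\|h_i\|\le1$.*

*(i) For some constant $a>0$, approximating the maximization of $\widetilde P$ within the ratio $1-a/k$ is NP-hard.*

*(ii) Under Gap-ETH there are constants $a',\beta>0$ such that, for every sufficiently large even $k$, no algorithm achieves the ratio $1-a'/k$ at budget $k$ in time $O(n^{\beta k})$, where $n$ is the input length. In particular, no approximation scheme runs in time $g(\varepsilon)\,n^{o(1/\varepsilon)}$.*

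The proof is in Appendix B.3. So a loss of order $1/k$ remains unless one spends time $n^{\Omega(k)}$, as exhaustive search does.

The constant $1.3$ is a rounding of
$$C_\star=\max_{x>0}\frac{2x^2}{e^x-1}=1.2952\ldots$$
The next proposition shows that the exchange steps are needed, and that $C_\star$ is the right constant for an arbitrary starting set.

**Proposition 1 (Limits of greedy selection and of exchanges).**

*(i) For every even $k$, there is an instance on which the greedy set has $\widetilde P(S)<0.996\,\widetilde P^*$.*

*(ii) As $k\to\infty$ through powers of two, there are instances with a set $S$ that no exchange improves and that has $\widetilde P(S)\le\big(1-(C_\star-o(1))/k\big)\widetilde P^*$.*

The proof is in Appendix B.4.

## 4 The Exact Pass Probability

We now optimize $P$ itself. Suppose that $\|h_i\|\le\rho$ for all $i$, where $\rho>0$, and set
$$\eta=\frac1{1+2\rho^2}.$$
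The normalized representations of [1] have $\rho=1$ and $\eta=1/3$. The exponent has a direct meaning. Two rollouts with the same representation of norm $\rho$, each correct with probability $1/k$, are both correct with probability $k^{-1-\eta+o(1)}$.

**Theorem 3 (Guarantee for exact pass@$k$).** *Let $|S|=k$, and suppose that $P(S-i+j)\le(1+k^{-3})P(S)$ for all $i\in S$ and $j\notin S$. Then*
$$P(S)\ge\big(1-20\,\eta^{-2}k^{-\eta}\big)P^*.$$
*A randomized algorithm finds such a set with probability at least $1-\delta$ in time $\mathrm{poly}(N,d,\log(1/\delta))$.*

The proof is in Appendix B.5. Enumerating at small budgets, with the estimator used there, gives a randomized $(1-\varepsilon)$-approximation of $P^*$ for each fixed $\rho$. Its running time is $N^{O(\varepsilon^{-1/\eta})}\mathrm{poly}(N,d)$.

**Theorem 4 (Optimality of the exponent).** *Fix $\rho,\delta>0$. On instances with all $\|h_i\|\le\rho$, approximating the maximization of $P$ within the ratio $1-k^{-\eta-\delta}$ is NP-hard.*

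The proof is in Appendix B.6. For normalized representations, the best polynomial-time loss is therefore $k^{-1/3+o(1)}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and allowing norms at most one. Unlike Theorem 1, Theorem 3 is informative only for very large $k$, because of its constant.

## 5 Conclusion

For the pass@$k$ surrogate, the optimal polynomial-time ratio is $1-\Theta(1/k)$, and exchange steps reach it at nearly the cost of greedy selection. For the exact pass probability, the optimal loss decays with exponent $1/(1+2\rho^2)$. These are worst-case statements within the latent Gaussian model, and we have not tested the exchanges on language model rollouts. The constants in Theorems 1 and 2 are far apart, and the optimal coefficient of $1/k$ remains open.

## Appendix A. Derivations

### A.1 Cost of an exchange step

Let $\Omega=(I+\Sigma_S)^{-1}$, $r_j=h_j^\top\Omega h_j$ and $u_j=h_j^\top\Omega b_S$. Completing the square gives $\widetilde\nu_S=\mathcal N(-\Omega b_S,\Omega)$. Hence
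$$\widetilde w_j(S)=c_j-\lambda_ju_j+\tfrac12\kappa_j(r_j+u_j^2).$$
For $j\notin S$, the greedy gain is [1, Appendix A.2]
$$\widetilde F(S+j)-\widetilde F(S)=c_j+\tfrac12\log(1+\kappa_jr_j)-\frac{2\lambda_ju_j+\lambda_j^2r_j-\kappa_ju_j^2}{2(1+\kappa_jr_j)}.$$

To insert ($\sigma=1$) or remove ($\sigma=-1$) rollout $i$, compute $g=\Omega h_i$ and $\alpha=\sigma\kappa_i/(1+\sigma\kappa_ir_i)$. The denominator is positive, being a ratio of determinants of positive definite matrices. By the Sherman–Morrison formula, the updates are
$$\Omega\leftarrow\Omega-\alpha gg^\top,\qquad r_j\leftarrow r_j-\alpha(h_j^\top g)^2,\qquad b_S\leftarrow b_S+\sigma\lambda_ih_i.$$
These updates and the recomputation of all $u_j$ take $O(Nd+d^2)$ operations. An exchange step uses two such updates, and the initial set uses $k$.

### A.2 The surrogate does not control the exact objective

Take $k=d=1$ and two rollouts with $(q_1,h_1)=(-t,0)$ and $(q_2,h_2)=(-t-1,1)$. As $t\to\infty$, we have $\widetilde F(\{1\})=c(-t)\sim\phi(t)/t$. By (2),
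$$\widetilde F(\{2\})\le c_2+\kappa_2/2=O(t\,\phi(t+1))=o(\phi(t)/t).$$
So the surrogate prefers the first rollout. However,
$$P(\{1\})/P(\{2\})=\Phi(-t)\big/\Phi\big(-(t+1)/\sqrt2\big)\to0.$$

## Appendix B. Proofs

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By the definition of $\nu_S$,
$$F(S')-F(S)=-\log\mathbb E_{\nu_S}\exp\Big(\sum_{i\in S\setminus S'}W_i-\sum_{j\in S'\setminus S}W_j\Big).\tag{4}$$
The potentials grow at most quadratically, so they are integrable under $\nu_S$. Jensen's inequality gives the first claim, and $S'=\varnothing$ gives the second. The identity (4) and this argument apply equally to the surrogate. ∎

*Proof of Lemma 2.* After an affine change of variables, $\nu=\mathcal N(0,I_d)$. Put $x=(f,1)\in\mathbb R^{d+1}$, and write $U=\frac12x^\top Ax$ and $V=\frac12x^\top Bx$ with $A,B$ symmetric.

Both forms are nonnegative on $\{x_{d+1}=1\}$. By scaling and continuity, $A,B\succeq0$. Since $\mathbb E\,xx^\top=I$, we have $\operatorname{tr}A=2\mathbb EU<1$ and $\operatorname{tr}B=2\mathbb EV$. In particular, $M=I-A+B$ is positive definite.

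Let $M_0$ be the leading $d\times d$ block of $M$ and let $s>0$ be its Schur complement. Then $\det M=s\det M_0$ and $\min_fx^\top Mx=s$. As $U-V=\frac12\|f\|^2+\frac12-\frac12x^\top Mx$,
$$\mathbb E\,e^{U-V}=\frac{e^{1/2}}{(2\pi)^{d/2}}\int e^{-x^\top Mx/2}\,df=\frac{e^{(1-s)/2}}{\sqrt{\det M_0}}\le\frac1{\sqrt{\det M}},$$
where the last step uses $s\le e^{s-1}$.

Finally, $C=(I-A)^{-1/2}B(I-A)^{-1/2}$ is positive semidefinite, and $\operatorname{tr}C\ge\operatorname{tr}B$ because $(I-A)^{-1}\succeq I$. Therefore
$$\det M=\det(I-A)\det(I+C)\ge(1-\operatorname{tr}A)(1+\operatorname{tr}B).\qquad∎$$

### B.2 Proof of Theorem 1

No step decreases $\widetilde F$, because the removed rollout may be put back. Let $S^*$ be optimal, and set
$$\bar F=\frac{\widetilde F^*}{1+2\widetilde F^*/k}.$$

**Progress in one step.** Suppose that $\widetilde F(S)<\bar F$. Define
$$x=\frac{2\widetilde F(S)}k,\qquad x^*=\frac{2\widetilde F^*}k,\qquad\bar x=\frac{2\bar F}k=\frac{x^*}{1+x^*},$$
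so that $x<\bar x<1$ and $x<x^*$. Let $i$ be the removed rollout and put $y=2\widetilde w_i(S)$. Lemma 1 gives $0\le y\le x$.

The sets $S^*\setminus S$ and $S\setminus S^*$ have the same size, which lies between $1$ and $k$. Let $j$ have the largest weight in $S^*\setminus S$. Every member of $S$ has weight at least $y/2$, so Lemma 1 gives
$$0<\widetilde F^*-\widetilde F(S)\le k\big(\widetilde w_j(S)-y/2\big).$$
That is, $2\widetilde w_j(S)\ge y+x^*-x$.

The set $S'$ produced by the step is at least as good as $S-i+j$. Apply (4) and Lemma 2 with $\nu=\widetilde\nu_S$, $U=\widetilde W_i$ and $V=\widetilde W_j$:
$$2\big(\widetilde F(S')-\widetilde F(S)\big)\ge\log\big[(1-y)(1+y+x^*-x)\big].$$
The product is decreasing in $y\ge0$, so we may replace $y$ by $x$. Using $\log z\ge1-1/z$,
$$2\big(\widetilde F(S')-\widetilde F(S)\big)\ge\log\big[(1-x)(1+x^*)\big]=\log\frac{1-x}{1-\bar x}\ge\frac{\bar x-x}{1-x}\ge\bar x-x.$$
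Equivalently,
$$\widetilde F(S')-\widetilde F(S)\ge\frac{\bar F-\widetilde F(S)}k.$$
Each step thus multiplies $\max\{\bar F-\widetilde F(S),0\}$ by at most $1-1/k$. This quantity is at most $\bar F$ at the start, which proves (3).

**From $\widetilde F$ to $\widetilde P$.** Let $\psi(u)=\log(1-e^{-1/u})$ for $u>0$. With $z=1/u$,
$$\psi'(u)=-\frac{z^2}{e^z-1}\ge-\frac{C_\star}2.$$
Since $1/\bar F=1/\widetilde F^*+2/k$, integrating gives
$$1-e^{-\bar F}\ge e^{-C_\star/k}\,\widetilde P^*.$$

The maximizer of $z^2/(e^z-1)$ is the unique positive root of $z=2(1-e^{-z})$, and the maximum equals $z(2-z)$. The root exceeds $1.5935$, so $C_\star<1.2956$.

For the stated $T$, we have $(1-1/k)^T\le1/(250k)$. By (3) and the concavity of $z\mapsto1-e^{-z}$,
$$\widetilde P(S_T)\ge\Big(1-\frac1{250k}\Big)(1-e^{-\bar F})\ge e^{-(1/249+C_\star)/k}\,\widetilde P^*\ge e^{-1.3/k}\,\widetilde P^*.$$
The running time follows from Appendix A.1. ∎

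### B.3 Proof of Theorem 2

We reduce from 3SAT-5, in which each clause has three distinct variables and each variable occurs in five clauses. Such a formula has $3t$ variables, $5t$ clauses and $15t$ clause–variable *incidences*.

For some $\gamma\in(0,1]$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses [3, Section 2.1]. The reductions from gap 3SAT to this problem [14, 3] have linear size. Under Gap-ETH, it therefore requires time $2^{\Omega(t)}$ for some constant $\gamma>0$.

**The vectors.** Let $k=2\ell$ with $2\le\ell\le t$. Adding five copies of a clause on three new variables increases $t$ by one. Doing so fewer than $\ell$ times makes $t$ divisible by $\ell$, at most doubles $t$, and at most halves $\gamma$. We keep the names $t$ and $\gamma$.

Split the clauses into $\ell$ equal groups and the variables into $\ell$ equal groups. Each of these $k$ groups touches $D=30t/k$ incidences. We create two kinds of candidates, with truth values written as $\pm1$:

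- for a variable group, one candidate for each assignment of its variables;
- for a clause group, one candidate for each assignment of values to its incidences that satisfies all its clauses.

Thus $N\le k2^D$. There is one coordinate for each incidence, and there are $D$ further coordinates private to each group.

A candidate has entry $1$ in the private coordinates of its group. At each incidence of its group, its entry is the assigned value for a clause group, and minus that value for a variable group. Its other entries are zero. Dividing by $\sqrt{2D}$ gives a unit vector $z_i$.

For $|S|=k$, let $B(S)=\|\sum_{i\in S}z_i\|^2$, and let $n_g$ count the members of $S$ from group $g$. The private coordinates contribute
$$\tfrac12\sum_gn_g^2=\tfrac k2+\tfrac12\sum_g(n_g-1)^2$$
to $B(S)$.

If the formula is satisfiable, a satisfying assignment picks one candidate per group. Call this set $S^\circ$. Its incidence coordinates cancel, so $B(S^\circ)=k/2$. In its Gram matrix $G$, the off-diagonal entries of each row have absolute sum $1/2$. Hence $\|G\|_F^2\le5k/4$.

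Suppose instead that every assignment violates a $\gamma$ fraction of the clauses, and take any $S$. Let $n_{\rm bad}$ count the groups with $n_g\ne1$. Let $n_{\rm dis}$ count the incidences whose two groups both have $n_g=1$ and assign different values. Each such incidence contributes $2/D$ to $B(S)$.

Read an assignment from the variable groups with $n_g=1$ and extend it arbitrarily. It violates at least $5\gamma t=\gamma kD/6$ clauses. Each violated clause has an incidence that touches a group with $n_g\neq1$ or is counted by $n_{\rm dis}$. So $Dn_{\rm bad}+n_{\rm dis}\ge\gamma kD/6$, and
$$B(S)\ge\frac k2+\frac{n_{\rm bad}}2+\frac{2n_{\rm dis}}D\ge\frac k2\Big(1+\frac\gamma6\Big).\tag{5}$$

**The instance.** Give every candidate a rational quality $q<0$ with $c=c(q)\in[1/k,2/k]$. Put $v(q)=\lambda(q)-q$ and $\mu=\lambda^2/\kappa=\lambda/v$. The function $v$ is decreasing, since $v'=\kappa-1<0$. Therefore
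$$\lambda(q)=\int_{-\infty}^q\lambda(r)v(r)\,dr\ge v(q)c(q),$$
which gives $\mu\ge c\ge1/k$.

Let $h_i=\sqrt{s/\kappa}\,z_i$, where $s\in[\gamma/(100k),\gamma/(50k)]$ is chosen to make the entries rational. These constant-factor windows require only logarithmically many bits. Since $\kappa=\mu v(q)^2\ge v(0)^2/k=2/(\pi k)$, we have $\|h_i\|\le1$. For every $S$ of size $k$,
$$\operatorname{tr}\Sigma_S=ks\le\gamma/50,\qquad\|b_S\|^2=\mu sB(S).$$

Applying $\log(1+x)\ge x-x^2/2$ to the eigenvalues of $sG$ in (2) gives
$$\widetilde F(S^\circ)\ge kc+\frac{ks}2-\frac{5ks^2}{16}-\frac{\mu sk}4.$$
For any $S$ satisfying (5), we use $\log(1+x)\le x$ and $I+\Sigma_S\preceq(1+\gamma/50)I$:
$$\widetilde F(S)\le kc+\frac{ks}2-\frac{\mu sk}4\cdot\frac{1+\gamma/6}{1+\gamma/50}\le kc+\frac{ks}2-\frac{\mu sk}4\Big(1+\frac\gamma8\Big).$$
As $\mu k\ge1$ and $ks\le\gamma/50$, the two values differ by at least
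$$s\Big(\frac\gamma{32}-\frac\gamma{160}\Big)\ge\frac{\gamma^2}{4000k}.$$

Every set of size $k$ has $\widetilde F\le kc+ks/2\le3$. The gap in $\widetilde P$ is therefore at least $e^{-3}\gamma^2/(4000k)$.

Fix $a<e^{-3}\gamma^2/4000$. On a satisfiable formula, a $(1-a/k)$-approximate set must violate (5). In the other case every set satisfies (5). Computing $B(S)$ for the output thus decides the gap problem.

**The two regimes.** For (i), take $\ell=t$. Then $D=15$ and the reduction is polynomial.

For (ii), fix $k\ge1/\beta$. In terms of the original $t$, the input length and the construction time are at most $2^{60t/k}\mathrm{poly}(t)$. An algorithm with running time $O(n^{\beta k})$ would decide the gap problem in time $2^{60\beta t}\mathrm{poly}(t)$. This contradicts Gap-ETH for small $\beta$. ∎

### B.4 Proof of Proposition 1

Given vectors $v_i$, set $q_i=q$ and $h_i=v_i/\sqrt{\kappa(q)}$, and let $q\to-\infty$. Then $c(q)\to0$, and $b_S\to0$ by (1). So
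$$\widetilde F(S)\to\tfrac12\log\det\Big(I+\sum_{i\in S}v_iv_i^\top\Big).$$
Strict comparisons for the limit persist when $q$ is sufficiently negative, so it suffices to study the limit. There, inserting $v$ multiplies the determinant by $1+v^\top(I+\Sigma_S)^{-1}v$.

(i) Take $k$ copies each of $(3,0)/\sqrt k$, $(\sqrt7,1)/\sqrt k$ and $(\sqrt7,-1)/\sqrt k$. After $\alpha k$ picks of the first type, that type is strictly preferred when
$$\frac9{1+9\alpha}>\frac7{1+9\alpha}+1,$$
which means $\alpha<1/9$. So a fraction $\alpha\ge1/9$ of the greedy set has the first type.

By Hadamard's inequality, the determinant of the greedy set is at most $(8+2\alpha)(2-\alpha)\le140/9$. Taking $k/2$ copies of each other type gives determinant $16$. The ratio is at most $\frac43(1-3/\sqrt{140})<0.996$.

(ii) Let $x$ attain $C_\star$, and set $s=2x/k$ and $s'=s(1+s)/(1+2s/k)$. Let $S$ consist of $\sqrt s\,e_1,\dots,\sqrt s\,e_k$. The other candidates are $\sqrt{s'}$ times the rows of an orthogonal matrix with entries $\pm k^{-1/2}$.

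After one member of $S$ is removed, the quadratic form $v^\top(I+\Sigma)^{-1}v$ equals $s$ for that member. For every other available candidate it equals $s'(1+s/k)/(1+s)<s$. So no exchange improves $S$.

Now $\widetilde F(S)=\frac k2\log(1+s)=x+o(1)$. The set of all $k$ rows exceeds this value by
$$\frac k2\log\frac{1+s'}{1+s}=\frac{2x^2+o(1)}k.$$
Since $\frac d{dx}\log(1-e^{-x})=1/(e^x-1)$, the claim follows. ∎

### B.5 Proof of Theorem 3

Write $p_j(f)=\Phi(q_j+h_j^\top f)$, so that $W_j=-\log(1-p_j)\ge p_j$. The measures $\nu_S$ are no longer Gaussian, and the following lemma replaces Lemma 2.

**Lemma 3 (Overlap after conditioning).** *Let $T\subseteq[N]$, $j\in[N]$ and $u=\mathbb E_{\nu_T}p_j$. Then*
$$\mathbb E_{\nu_T}p_j^2\le u^{1+\eta},\qquad\mathbb E_{\nu_T}(1-p_j)^2\le(1-u)^{1+\eta}.\tag{6}$$
*If $u\le1/2$, then also*
$$w_j(T)\le u+(6/\eta)\,u^{1+\eta}.\tag{7}$$

*Proof.* The potentials are convex, so $\nu_T$ has a log-concave density relative to the standard Gaussian. By Prékopa's theorem [15], so does each one-dimensional marginal along a unit vector. By Caffarelli's contraction theorem [16], such a marginal is the image of $X\sim\mathcal N(0,1)$ under a nondecreasing $1$-Lipschitz map.

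Thus $p_j$ has the law of $p(X)=\Phi(\psi(X))$, with $\psi$ nondecreasing and $\rho$-Lipschitz. If $h_j=0$, take $\psi$ constant.

Choose $\bar q$ so that $\bar p(X)=\Phi(\bar q+\rho X)$ has mean $u$. We compare $p$ and $\bar p$ by the classical crossing argument [18]. The function $\psi(x)-\bar q-\rho x$ is continuous and nonincreasing, and it has a zero $x_0$ because the means agree. So $\bar p\le p$ to the left of $x_0$, and $\bar p\ge p$ to the right.

For a differentiable convex $\varphi$ on $(0,1)$, the function $\varphi'\circ p$ is nondecreasing. Hence
$$\varphi(\bar p)-\varphi(p)\ge\varphi'(p)(\bar p-p)\ge\varphi'(p(x_0))(\bar p-p).$$
Taking expectations gives $\mathbb E\varphi(p)\le\mathbb E\varphi(\bar p)$. It therefore suffices to prove the three bounds for $\bar p$.

The quantity $\mathbb E\bar p^2$ is the probability that two standard normals $Y_1,Y_2$, with correlation $\theta=\rho^2/(1+\rho^2)$, both lie in a half-line of measure $u$. Nelson's inequality [17] states that
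$$\mathbb E\,g(Y_1)g(Y_2)\le\big(\mathbb E|g(Y_1)|^{1+\theta}\big)^{2/(1+\theta)}.$$
Since $2/(1+\theta)=1+\eta$, applying it to the indicators of the half-line and of its complement gives (6).

For (7), let $Y=\bar q+\rho X$. We must bound $\mathbb Ec(Y)$, and $u\le1/2$ implies $\bar q\le0$. When $Y\le0$, we have $\bar p\le1/2$ and $c(Y)\le\bar p+\bar p^2$. When $Y>0$, we have $c(Y)\le\log2+Y+Y^2/2$, because $c'(0)<1$ and $c''<1$.

Conditioned on $Y>0$, the density of $Y$ relative to that of $\rho|X|$ is proportional to the nonincreasing function $e^{\bar qy/\rho^2}$. So this conditional law is stochastically dominated by $\rho|X|$, and
$$\mathbb E[c(Y)\mid Y>0]\le\log2+\rho+\rho^2/2\le1.2+\rho^2.$$
Also $\Pr[Y>0]\le4\,\mathbb E\bar p^2$. Altogether,
$$\mathbb Ec(Y)\le u+(5.8+4\rho^2)\,\mathbb E\bar p^2\le u+(6/\eta)u^{1+\eta}.\qquad∎$$

**The guarantee.** Write $F=F(S)$ and $w_j=w_j(S)$. We may assume that $20\eta^{-2}k^{-\eta}<1$, so $k>20/\eta^2$. We may also assume that $F<\log k$, since otherwise $P(S)\ge1-1/k$. Using $\log k\le(2/e)\sqrt k$, we get
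$$z:=\frac F{\eta k}<\frac{2}{e\sqrt{20}}<\frac16.$$

Let $i\in S$ minimize $w_i$, so that $w_i\le F/k$ by Lemma 1. Put
$$u=\mathbb E_{\nu_{S-i}}p_i,\qquad r=\frac u{1-u}=\frac{L(S-i)-L(S)}{L(S)}.$$
Then
$$w_i\ge\mathbb E_{\nu_S}p_i=\frac{\mathbb E_{\nu_{S-i}}[p_i(1-p_i)]}{1-u}.$$
Write $p_i(1-p_i)$ first as $(1-p_i)-(1-p_i)^2$ and then as $p_i-p_i^2$. The two bounds in (6) give
$$w_i\ge1-(1-u)^\eta\ge\eta u,\qquad w_i\ge r(1-u^\eta)\ge r-r^{1+\eta}.\tag{8}$$
The first of these implies $u\le z$, and hence $r\le1.2z$.

Now let $j\notin S$. Since $1-p_i\le1$, and by the hypothesis on $S$,
$$L(S)\,\mathbb E_{\nu_S}p_j=L(S)-L(S+j)\le L(S-i)-L(S-i+j)\le rL(S)+k^{-3}P(S).$$
We have $P(S)/L(S)=e^F-1\le Fe^F\le kF$. Therefore
$$\mathbb E_{\nu_S}p_j\le\bar r:=r+F/k^2\le1.25z<1/2.$$
Combining (7) with the second bound in (8) gives
$$w_j-w_i\le F/k^2+(7/\eta)\,\bar r^{1+\eta}.$$

Apply Lemma 1 with $S'$ optimal. Since $\eta^{-\eta}\le e^{1/e}<1.45$ and $7\cdot1.25^2\cdot1.45<16$,
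$$F^*-F\le\frac Fk+\frac{7k}\eta\Big(\frac{1.25F}{\eta k}\Big)^{1+\eta}\le\frac Fk+16\,\eta^{-2}k^{-\eta}F^{1+\eta}.$$
Finally, $P^*-P(S)\le L(S)(F^*-F)$, while
$$P(S)=L(S)(e^F-1)\ge L(S)\max\{F,F^2\}\ge L(S)F^{1+\eta}.$$
Hence $P^*-P(S)\le17\,\eta^{-2}k^{-\eta}P(S)$, which proves the bound.

**The algorithm.** The values $P(\{i\})=\Phi\big(q_i/\sqrt{1+\|h_i\|^2}\big)$ are explicit. Start from the $k$ largest of them. By the union bound, this set has $P(S)\ge P^*/k$.

We estimate $P(S)$ with the Karp–Luby sampler [19]. Draw $i\in S$ with probability proportional to $P(\{i\})$, draw $Z$ conditioned on $Z_i\ge0$, and return
$$\frac{\sum_{l\in S}P(\{l\})}{|\{l\in S:Z_l\ge0\}|}.$$
This estimate is unbiased and has variance at most $(k-1)P(S)^2$ [20, Theorem 1 and Corollary 1]. The conditional draw needs one evaluation of $\Phi^{-1}$ and a Gaussian projection [20, Section 2.2].

Let $\xi=k^{-3}$. A median of means achieves relative error $\xi/10$ with failure probability $\delta'$, using $O(k\xi^{-2}\log(1/\delta'))$ samples. Perform an exchange whenever its estimate exceeds $1+\xi/2$ times the estimate for the current set.

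If all estimates are accurate, each performed exchange multiplies $P$ by at least $1+\xi/5$, and each rejected one would multiply it by at most $1+\xi$. The search therefore stops at a set satisfying the hypothesis after $O(k^3\log(2k))$ exchanges. Cap the number of exchanges at this bound, and take a union bound over the polynomially many estimates. ∎

### B.6 Proof of Theorem 4

We reduce from the NP-complete problem of deciding whether a graph on $n$ vertices has an independent set of size $s$, where $1\le s\le n$. We may assume that $n$ is large.

Fix a rational $\rho_0\in(0,\rho)$ with $\eta_0:=1/(1+2\rho_0^2)<\eta+\delta/2$, and put $\theta=\rho_0^2/(1+\rho_0^2)$. Let $K$ be a large constant, chosen below. All $o(1)$ terms refer to $n\to\infty$.

**The instance.** As in [1, Proposition 1], let $y_v$ be the edge-incidence vector of vertex $v$, padded with private coordinates to have exactly $n$ ones. For distinct vertices, $y_v^\top y_{v'}$ is $1$ if they are adjacent and $0$ otherwise. Set $h_v=(\rho_0,y_v/n)$. Then $\|h_v\|^2=\rho_0^2+1/n\le\rho^2$.

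Take $M=n^K$ copies of this family in mutually orthogonal subspaces, and let $k=Ms$. The outcomes in different copies are independent, and $n\le k^{1/K}$.

Every score has variance $\sigma^2=1+\rho_0^2+1/n$. Give all rollouts a rational quality $-\sigma\tau$ with $p:=\Phi(-\tau)\in[1/(2k),1/k]$. Then $e^{-\tau^2/2}=k^{-1+o(1)}$.

Within a copy, two scores have correlation $\theta_0=\rho_0^2/\sigma^2$ if their vertices are nonadjacent. Otherwise they have correlation $\theta_1=\theta_0+\zeta$, where $\zeta=1/(n^2\sigma^2)$. Both correlations tend to $\theta$.

**One copy.** Let $\Lambda(\vartheta)$ be the probability that two standard normals with correlation $\vartheta$ both exceed $\tau$. Plackett's identity [21] states that
$$\Lambda'(\vartheta)=\frac{e^{-\tau^2/(1+\vartheta)}}{2\pi\sqrt{1-\vartheta^2}}.$$
Integrating over $[\theta_0-\zeta,\theta_0]$ and over $[\theta_0,\theta_1]$ shows that $\Lambda_0:=\Lambda(\theta_0)$ and $\Lambda_1:=\Lambda(\theta_1)-\Lambda(\theta_0)$ are both at least
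$$\Delta:=\frac\zeta{2\pi}e^{-\tau^2/(1+\theta_0-\zeta)}=n^{-2}k^{-1-\eta_0+o(1)}.$$

If three rollouts of a copy are all correct, their standardized scores sum to at least $3\tau$. This sum has variance at most $3+6\theta_1$. The event therefore has probability at most
$$\exp\Big(-\frac{3\tau^2}{2(1+2\theta_1)}\Big)=k^{-3/(1+2\theta)+o(1)}.$$

Let $A$ be a subset of one copy, spanning $e(A)$ edges. Since $P(A)\le np\le1/2$, we have $0\le F(A)-P(A)\le n^2p^2$. The Bonferroni inequalities then give
$$\Big|F(A)-|A|p+\binom{|A|}2\Lambda_0+e(A)\Lambda_1\Big|\le n^3k^{-3/(1+2\theta)+o(1)}+n^2k^{-2}.\tag{9}$$
Because $0<\theta<1$, both $3/(1+2\theta)$ and $2$ exceed $2/(1+\theta)=1+\eta_0$. We can therefore choose $K>6/\delta$ so large that the right side of (9) is at most $\Delta/8$ for all large $n$.

**All copies.** Let $S$ have size $k$, with parts $A_1,\dots,A_M$ in the copies. By independence, $F(S)=\sum_lF(A_l)$. Since $\sum_l|A_l|=Ms$,
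$$\sum_l\binom{|A_l|}2=M\binom s2+\frac12\sum_l(|A_l|-s)^2.$$
Put $F_0=kp-M\binom s2\Lambda_0$. By (9), the value $F(S)$ is within $M\Delta/8$ of
$$F_0-\sum_l\Big[\tfrac12(|A_l|-s)^2\Lambda_0+e(A_l)\Lambda_1\Big].$$

Suppose the graph has an independent set of size $s$. Using it in every copy shows that $F^*\ge F_0-M\Delta/8$. If no part $A_l$ of $S$ is an independent set of size $s$, then every bracket is at least $\Delta/2$, so $F(S)\le F_0-3M\Delta/8$.

For large $n$, we have $F^*\le kp+M\Delta/8\le2$. Such a set $S$ therefore satisfies
$$P^*-P(S)\ge\frac{e^{-2}M\Delta}4\ge n^{-3}k^{-\eta_0+o(1)}\ge k^{-\eta_0-3/K+o(1)}>k^{-\eta-\delta}.$$
Since $P^*\le1$, a $(1-k^{-\eta-\delta})$-approximate set contains an independent set of size $s$ as one of its parts whenever the graph has one. The instance has polynomial size and this condition can be checked in polynomial time, which completes the reduction. ∎
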